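# One-pass compression of graph streams with similar neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dense graphs often compress well because their vertices have similar neighborhoods. When the edges arrive as a stream in arbitrary order, min-wise hashing can tell which vertices are similar, but it does not retain how they differ. We ask whether the compressed graph itself can be computed in one pass, in space and time close to its size.

Suppose that every induced subgraph of an $n$-vertex graph can be described with $s$ edits per vertex on average, by copying and editing adjacency lists along a tree. Given $s$, we reconstruct the graph exactly, with high probability, from a linear sketch of $O(s\log^4 n)$ words per vertex. An edge insertion or deletion takes time $O(\log^2 n)$. Decoding to a compressed form takes time linear in the size of the sketch, however many edges the graph has. Space and decoding time are optimal in $n$ and $s$ up to logarithmic factors. Both are $\tilde O(n)$ for graphs of bounded twin-width, and more generally for every small hereditary class, and $\tilde O(n^{2-1/d})$ for graphs of VC dimension $d$. Sketches of this size were known, but in this generality they were decoded by exhaustive search.

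## 1 Introduction

A standard way to compress a graph is *reference encoding*: an adjacency list is stored as a pointer to a similar list, together with the differences between the two [1, 7]. Min-wise hashing is a common tool for finding good references [12]. Kutzkov [20] considers streams in which the entries of a list do not arrive consecutively. With graph compression as one motivation, he shows how to collect min-wise samples of the longest lists when the degrees are skewed.

Such samples suggest which lists should refer to each other. To write down the differences, one needs the edges again. Compressing the graph as it arrives does not help. A random half of the edges of a clique is incompressible, although the clique has a very short description.

Exact reconstruction from short summaries of the adjacency lists has been studied in distributed computing. Montealegre, Perez-Salazar, Rapaport and Todinca [21] showed that, for every hereditary graph class, summaries of essentially the size dictated by counting determine the graph. Their decoder searches through the members of the class, which takes exponential time. To our knowledge, efficient decoders were known only for much narrower families, such as graphs of bounded degeneracy [6] and cographs [18]. For graphs of bounded VC dimension, short reference encodings exist [4, 11] and can be computed efficiently if the adjacency matrix is stored [5].

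We give a decoder that works for all these graphs and runs in time linear in the size of the summaries. It never writes down the edge set. The summaries are larger than those of [21] by a polylogarithmic factor.

**Problem statement and applications.** The input is a stream of edge insertions and deletions on $n$ vertices, and the goal is an exact compressed representation of the final graph $G$. The intermediate graphs are arbitrary. We assume that every induced subgraph of $G$ has a reference encoding with at most $s$ differences per vertex on average, for a given $s$. The references are unknown, and individual vertices may need far more than $s$ differences. Theorem 1 solves this problem, with high probability, in space and decoding time $\tilde O(ns)$ and with polylogarithmic update time. It has the following consequences.

- Graphs of bounded twin-width, which include those of bounded clique-width, can be reconstructed in space and time $\tilde O(n)$. The same holds for every hereditary class with at most $n!\,2^{O(n)}$ labeled $n$-vertex members. Such graphs can have $\Theta(n^2)$ edges.
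- Graphs of VC dimension $d$ can be reconstructed in space and time $\tilde O(n^{2-1/d})$. Thus every hereditary class either requires $\Omega(n^2)$ bits, or is handled by our algorithm in space and time $O(n^{2-\varepsilon})$ for some $\varepsilon>0$.
- Each vertex only keeps a linear sketch of its own neighborhood. Hence the result is also a one-round public-coin protocol with messages of $\tilde O(s)$ bits. It also learns $G$ from $\tilde O(s)$ non-adaptive products with its adjacency matrix.
- From the output one obtains the exact Jaccard similarity between a given vertex and all others in time $\tilde O(ns)$, whatever their degrees.

Streams of element-attribute pairs are covered as bipartite graphs. The assumption then concerns both the elements and the attributes.

If we only assume that every induced subgraph contains *one* pair of vertices with at most $s$ differences, the same sketch can still be decoded in polynomial time (Theorem 2). Some structural assumption is needed for efficient decoding. If one-way functions secure against polynomial-size circuits exist, then the counting bound of [21] cannot be attained in polynomial time for all hereditary classes (Theorem 4).

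## 2 Notation

The vertex set is $V=\{1,\dots,n\}$ with $n\ge3$. An edge is inserted only when absent and deleted only when present, and the stream is independent of the algorithm's random choices. The adjacency matrix of the final simple undirected graph $G$ is $A$, and $A_v$ is the row of $v$. A word has $O(\log n)$ bits, and $\tilde O$ hides polylogarithmic factors in $n$. We write $\mathbf 1_C$ for the indicator vector of $C$, and $x|_C$ for the vector that agrees with $x$ on $C$ and is zero elsewhere. "With high probability" means with probability at least $1-n^{-c}$ for any prescribed constant $c$.

For $U\subseteq V$ let
$$d_U(u,v)=|(N(u)\,\triangle\,N(v))\cap U|.$$
Let $\mathrm{cost}(U)$ be the weight of a minimum spanning tree of the complete graph on $U$ with weights $d_U$. This is the number of differences in the best reference encoding of $G[U]$, apart from the list of the root. The *reference density* of $G$ is
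$$\rho(G)=\max_{\emptyset\ne U\subseteq V}\frac{\mathrm{cost}(U)}{|U|}.$$

The *trace* of a vertex $v$ on a set $X$ is $N(v)\cap X$. Let $\nu_G(k)$ be the largest number of distinct traces on a set of at most $k$ vertices. The *VC dimension* is the largest $k$ with $\nu_G(k)=2^k$. A class is *hereditary* if it is closed under isomorphism and induced subgraphs. It is *small* if it contains at most $n!\,2^{O(n)}$ graphs on $\{1,\dots,n\}$.

Given an integer $1\le s\le n$, we use the parameters
$$\lambda=\lceil c'\log_2 n\rceil,\qquad J=\lceil\log_2 n\rceil,\qquad q=\frac1{144s},\qquad t=144s\lambda,\qquad R=24\lambda,$$
where the constant $c'$ is large enough in terms of $c$. All hash functions below are fully random and independent. Storing them takes $O(n\log n)$ words.

**Sparse recovery.** Choose a weight $r_v$ uniformly from $\{1,\dots,2^\lambda\}$ for each vertex. For a fixed nonzero vector $x$,
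$$\Pr[\langle r,x\rangle=0]\le 2^{-\lambda}.\tag{1}$$
We use a standard recovery table, see for example [14]. Each of $\lambda$ hash functions $g_1,\dots,g_\lambda$ distributes $V$ to $2t$ buckets. For a vector $x$, each bucket stores the three sums
$$(\alpha,\beta,\gamma)=\Big(\sum x_v,\ \sum v\,x_v,\ \sum r_vx_v\Big)$$
over its vertices. The procedure RECOVER inspects all buckets in time $O(t\lambda)$. It reports $x_v=\alpha$ whenever $\alpha=\pm1$, $v=\alpha\beta\in V$ and $\gamma=\alpha r_v$.

For a fixed $x\in\{0,\pm1\}^V$ with at most $t$ nonzero entries, RECOVER returns $x$ except with probability $3t\lambda2^{-\lambda}$. Indeed, a nonzero entry collides with another one under all $\lambda$ functions with probability at most $2^{-\lambda}$. Since $\alpha$ and $\beta$ do not depend on $r$, (1) bounds the probability of a wrong report by $2^{-\lambda}$ per bucket.

## 3 The algorithm

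If two vertices have nearly equal neighborhoods, then subtracting their recovery tables reveals the difference. One would like to record this difference, delete one of the two vertices, and repeat. However, the neighborhood of the deleted vertex is still unknown, so its contribution cannot be removed from the other tables.

We can instead *contract* it. By symmetry, the difference between the rows of $v$ and $u$ is also the difference between their columns. A few corrections therefore make all tables look as if column $v$ were a copy of column $u$. Kari et al. [18] use this idea for exact twins in cographs.

After many contractions, each remaining vertex stands for a class of original vertices, and the class sizes can be highly skewed. A single difference on a large class overloads a recovery table. Subsampling the vertices avoids this, but it misses the small classes. We therefore arrange the vertices in layers by their hash values, and read each class in the first layer that it meets, that is, at its min-wise sample. Once a difference on a class is known, we cancel it in all later layers. The same cancellation allows us to find similar pairs by hashing, without comparing all pairs.

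**The sketch.** As in [2], there is one copy of the sketch for each of $R$ rounds of contractions. A copy has a hash function $h:V\to\{0,\dots,2^J-1\}$ and a set $Q$ that contains each vertex independently with probability $q$. The set $Q$ is used for bit sampling in the sense of [17]. The *layers* of the copy are
$$L_0=\{v:h(v)=0\},\qquad L_j=\{v:2^{j-1}\le h(v)<2^j\}\quad(1\le j\le J).$$
For copy $i$ and layer $j$, the sketch $\sigma_{i,j}(x)$ consists of the recovery table of $x|_{L_j}$ and the *signature* $\langle r,x|_{Q\cap L_j}\rangle$. All copies and layers share $r$ and $g_1,\dots,g_\lambda$.

Let $\sigma(x)$ be the collection of all $\sigma_{i,j}(x)$. It is linear in $x$ and has $O(RJt\lambda)=O(s\log^4n)$ entries. A vertex lies in one layer of each copy, so a coordinate of $x$ affects $O(R\lambda)=O(\log^2n)$ entries. During the stream we maintain $Y_v=\sigma(A_v)$ for every $v$. An edge update changes one coordinate in each of two rows.

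**The decoder.** A *state* consists of a set $U$ of active vertices and a partition of $V$ into classes $C_u\ni u$, one for each $u\in U$. The *expanded row* of $w\in U$ is
$$x_w=\sum_{u\in U}A_{wu}\mathbf 1_{C_u}.$$
The decoder does not know these vectors, but it maintains the invariant
$$Y_w=\sigma(x_w)\qquad\text{for all }w\in U.\tag{2}$$

Figure 1 shows the decoder. The *leader* of a group is its smallest vertex, and $Y_w[i,j]$ is the part of $Y_w$ for copy $i$ and layer $j$. The vectors $D_w$ and $\Delta_v$ are indexed by active vertices and stored as sorted lists of nonzero entries. Only classes of at most twice the average size are merged, which keeps the cancellations cheap.

---

GROUPSIMILAR

**Input:** a set $W\subseteq U$, a copy $i$

1. Start with the single group $W$, and set $D_w=0$ for all $w\in W$.
2. For $j=0,\dots,J$:
   - (a) For each $w\in W$, with $a$ the leader of its group, compute
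   $$Z_w=Y_w[i,j]-Y_a[i,j]-\sum_u D_w(u)\,\sigma_{i,j}(\mathbf 1_{C_u}).$$
   - (b) Split every group according to the signatures in the $Z_w$.
   - (c) For each $w\in W$, with $b$ the leader of its new group, let $y=\mathrm{RECOVER}(Z_w-Z_b)$ and $D'_w=D_w-D_b$. For each nonzero $y_v$, set $D'_w(u)=y_v$, where $v\in C_u$.
   - (d) Replace all $D_w$ by $D'_w$.
3. Return the groups and the vectors $D_w$.

CONTRACT

**Input:** active vertices $u\ne v$, the difference $\Delta_v$ between the rows of $v$ and $u$

1. For each active $w$ with $\Delta_v(w)\ne0$, subtract $\Delta_v(w)\,\sigma(\mathbf 1_{C_v})$ from $Y_w$.
2. Set $C_u=C_u\cup C_v$ and $U=U\setminus\{v\}$, and record $(v,u,\Delta_v)$.

RECONSTRUCT

**Input:** the sketches $Y_v$, $v\in V$

1. Set $U=V$ and $C_v=\{v\}$ for all $v$.
2. For $i=1,\dots,R$:
   - (a) Run GROUPSIMILAR on $W=\{u\in U:|C_u|\le 2n/|U|\}$ and copy $i$.
   - (b) Pair up the vertices of each group in increasing order, leaving at most one unpaired.
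   - (c) For each pair $u<v$, run CONTRACT with $\Delta_v=D_v-D_u$.
3. If $|U|=1$, return the records. Otherwise return FAIL.

---

*Figure 1: The decoding procedures.*

## 4 Analysis

We first show that contractions preserve the invariant and that GROUPSIMILAR finds similar vertices together with their exact differences.

**Lemma 1** *Suppose that (2) holds and that $\Delta_v(w)=A_{vw}-A_{uw}$ for all active $w$. Then (2) holds after CONTRACT.*

**Proof:** The expanded row of $w$ changes only on $C_v$, where the value $A_{wv}$ is replaced by $A_{wu}$. Since $A$ is symmetric, the change is $-\Delta_v(w)\mathbf 1_{C_v}$. This includes the case $w=u$. The claim follows by linearity. □

Fix a state and a copy. For $u\in U$, let $\ell(u)$ be the index of the first layer that meets $C_u$, and let
$$T=\bigcup_{u\in U}\big(C_u\cap L_{\ell(u)}\big).$$
Thus $T$ contains the min-wise sample of each class, together with the other members of that class in the same layer. We say that the copy *separates* $w$ and $w'$ if $x_w$ and $x_{w'}$ differ somewhere on $Q\cap T$.

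**Lemma 2** *For a fixed state and $w,w'\in U$ with $d_U(w,w')\le24s$, a copy separates $w$ and $w'$ with probability at most $1/2$.*

**Proof:** Consider a class $C$ of size $k$. For $j\ge1$, a vertex lies in $L_j$ with probability $p_j=2^{j-1-J}$, and it lies in an earlier layer with the same probability. The intervals $(p_j/2,p_j]$ are disjoint, so
$$E[|T\cap C|]=\frac{k}{2^J}+\sum_{j=1}^Jkp_j(1-p_j)^{k-1}\le1+2k\int_0^1(1-\xi)^{k-1}\,d\xi=3.$$
The vectors $x_w$ and $x_{w'}$ differ on exactly $d_U(w,w')$ classes. Since $Q$ is independent of $T$, the expected number of differences in $Q\cap T$ is at most $q\cdot3\cdot24s=1/2$. □

Call a copy *good* for a state if the following holds for all $w,w'\in U$ and $0\le j\le J$, where $z=(x_w-x_{w'})|_T$.

- (G1) If $z|_{Q\cap L_j}\ne0$, then $\langle r,z|_{Q\cap L_j}\rangle\ne0$.
- (G2) If $z$ has more than $t$ nonzero entries in $L_0\cup\dots\cup L_j$, then one of them is in $Q$.
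- (G3) If $z|_{L_j}$ has at most $t$ nonzero entries, then RECOVER returns it from its table.

For a fixed state, condition on $h$, which determines the vectors $z$ and the layers. For given $w,w',j$, the three conditions fail with probability at most $2^{-\lambda}$, $(1-q)^t\le2^{-\lambda}$ and $3t\lambda2^{-\lambda}$, respectively. Hence
$$\Pr[\text{the copy is not good}]\le n^2(J+1)(2+3t\lambda)2^{-\lambda}.\tag{3}$$
By the choice of $c'$, this is smaller than any prescribed inverse polynomial in $n$.

**Lemma 3** *Suppose that (2) holds, that copy $i$ is good, and that all classes have size at most $M$. Then GROUPSIMILAR puts two vertices of $W$ in the same group if and only if the copy does not separate them. For two vertices $w,w'$ in the same group,*
$$D_w-D_{w'}=(A_w-A_{w'})|_U,$$
*and this vector has at most $t$ nonzero entries. The running time is $O(|W|Mt\lambda^2)$.*

**Proof:** We show by induction that the following statements hold before layer $j$ is processed, for $0\le j\le J+1$.

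1. Two vertices are in the same group if and only if their expanded rows agree on $Q\cap T\cap(L_0\cup\dots\cup L_{j-1})$.
2. If $w$ has leader $a$, then $D_w(u)=A_{wu}-A_{au}$ when $\ell(u)<j$, and $D_w(u)=0$ otherwise.

Both are trivial for $j=0$. Assume that they hold for some $j\le J$. By (2) and the second statement,
$$Z_w=\sigma_{i,j}\Big(\sum_{u:\,\ell(u)\ge j}(A_{wu}-A_{au})\mathbf 1_{C_u}\Big).$$
Classes with $\ell(u)>j$ do not meet $L_j$. The classes with $\ell(u)=j$ together meet it exactly in $T\cap L_j$. So for $w,w'$ in the same group,
$$Z_w-Z_{w'}=\sigma_{i,j}\big((x_w-x_{w'})|_T\big).$$
By (G1), their signatures are equal if and only if $x_w$ and $x_{w'}$ agree on $Q\cap T\cap L_j$. This proves the first statement for $j+1$.

Let $b$ be the new leader of $w$, and let $z=(x_w-x_b)|_T$. This vector vanishes on $Q\cap(L_0\cup\dots\cup L_j)$. By (G2) it has at most $t$ nonzero entries in these layers, so by (G3) step (c) obtains $y=z|_{L_j}$. If $\ell(u)=j$, then $y$ equals $A_{wu}-A_{bu}$ on the nonempty set $C_u\cap L_j$. Outside these sets $y$ is zero. If $\ell(u)<j$, then $D_w(u)-D_b(u)=A_{wu}-A_{bu}$, because $w$ and $b$ had the same leader. This proves the second statement for $j+1$.

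The case $j=J+1$ gives the claimed groups and differences. Moreover, suppose that two vertices are in the same group after layer $j$. Each class with $\ell(u)\le j$ on which they differ contributes a difference in $T\cap(L_0\cup\dots\cup L_j)$, so by (G2) there are at most $t$ such classes. This bounds the final differences, and also every $D_w$ after each layer.

For one vertex and one layer, the sum in step (a) is computed by scanning at most $t$ classes, with $O(\lambda)$ work per member. Subtracting tables, recovering and handling the lists take time $O(t\lambda)$. Step (b) is done by sorting. The total is $O(|W|Mt\lambda)$ for each of the $J+1=O(\lambda)$ layers. □

We can now prove the main result.

**Theorem 1** *Let $1\le s\le n$ be a given integer. There is a one-pass algorithm for streams of edge insertions and deletions that stores $O(s\log^4n)$ words per vertex, processes an update in time $O(\log^2n)$, and decodes in time $O(ns\log^4n)$. For every stream with final graph $G$, the following holds with high probability.*

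- *If $\rho(G)\le s$, then the algorithm returns an exact encoding of $G$.*
- *Otherwise, it returns an exact encoding of $G$ or FAIL.*

*The encoding has $O(ns\log n)$ words. It supports adjacency queries in time $O(\log^2n)$ and multiplication of a vector by $A$ with $O(ns\log n)$ arithmetic operations.*

**Proof:** Space and update time were bounded in Section 3.

*Correctness.* Consider an ideal version of RECONSTRUCT that knows $G$. In round $i$, it puts two vertices of $W$ in the same group exactly when copy $i$ does not separate them, and it contracts the resulting pairs using their true differences. Its state before round $i$ depends only on $G$ and on the choices of $h$ and $Q$ in earlier copies. That state is therefore independent of $r$, of $g_1,\dots,g_\lambda$, and of the choices of $h$ and $Q$ in copy $i$.

By (3) and a union bound, with high probability every copy is good for the ideal state of its round. By Lemmas 1 and 3 and induction, RECONSTRUCT then has the same states and records as the ideal version. This argument does not use the assumption on $\rho(G)$.

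*Progress.* Assume $\rho(G)\le s$, and consider an ideal round that starts with $m=|U|\ge2$. Fewer than $m/2$ classes have size above $2n/m$. Thus $|W|>m/2$, and in particular $|W|\ge2$.

List $W$ in the depth-first order of a minimum spanning tree of $U$. By the triangle inequality, the distances $d_U$ between consecutive vertices sum to at most $2sm$. Pairing consecutive vertices gives $\lfloor|W|/2\rfloor\ge m/6$ disjoint pairs. At most $m/12$ of them have distance above $24s$, so at least $m/12$ have distance at most $24s$.

By Lemma 2, the expected number of these pairs that are not separated is at least $m/24$. The algorithm chooses a maximum number of disjoint pairs within each group, so it makes at least $m/24$ contractions in expectation. Hence each round multiplies the expectation of $|U|-1$ by at most $23/24$. After $R$ rounds,
$$\Pr[|U|>1]\le n(23/24)^{24\lambda}\le ne^{-\lambda}.$$

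*Running time.* At the start of a round with $m$ active vertices, every class has size at most $4n/m$. Indeed, a class that is not a singleton was formed in an earlier round, which had $m'\ge m$ active vertices, from two classes of size at most $2n/m'$. By Lemma 3, GROUPSIMILAR takes time $O(nt\lambda^2)$.

A contraction takes time $O(t|C_v|\lambda^2)$, and the classes $C_v$ of one round are disjoint. The total over all rounds is therefore $O(Rnt\lambda^2)=O(ns\log^4n)$. If this bound is exceeded, we stop and return FAIL.

*The encoding.* There are $n-1$ records, each with at most $t$ list entries. To compute $A_{vw}$ for $v\ne w$, name the vertices so that $v$ was removed in a round no later than $w$. Its record $(v,u,\Delta_v)$ gives
$$A_{vw}=A_{uw}+\Delta_v(w),\tag{4}$$
and $u$ survives that round. After at most $2R$ such steps, each using one binary search, we reach a diagonal entry, which is zero.

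For multiplication, let $U_i$ be the active set before round $i$, and let $B_i=A[U_i,U_i]$. Let $P_i$ be the $U_i\times U_{i+1}$ zero-one matrix that assigns each removed vertex to its partner and each survivor to itself. Let $F_i$ have row $\Delta_v$ for each removed $v$ and zero rows for the survivors. Then
$$B_i=P_i\,A[U_{i+1},U_i]+F_i.$$
Restrict this identity to the columns $U_{i+1}$, writing $F_i'$ for the restriction of $F_i$. Transposing it and substituting back gives
$$B_i=P_i\big(B_{i+1}P_i^{\mathsf T}+(F_i')^{\mathsf T}\big)+F_i.$$
So one product with $B_i$ needs one product with $B_{i+1}$, plus work linear in $|U_i|$ and in the number of nonzero entries of $F_i$. The total is $O(nR+nt)=O(ns\log n)$. □

The vector $A(A\mathbf 1_{\{v\}})$ contains the sizes $|N(v)\cap N(w)|$, and $A\mathbf 1_V$ contains the degrees. This gives the exact Jaccard similarities mentioned in the introduction.

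To apply the theorem, we use the classical connection between traces, packings and spanning trees [11, 13]. We include the short proof. It shows that the numbers of differences are bounded by a Zipfian law with parameter $1/d$.

**Lemma 4** *If $K,d\ge1$ and $\nu_G(k)\le Kk^d$ for all $k\ge1$, then $\rho(G)\le3K^{1/d}n^{1-1/d}\ln^2n$.*

**Proof:** Let $|U|=m$. Order $U$ as $v_1,\dots,v_m$, always choosing next a vertex farthest in $d_U$ from those already chosen. For $i\ge2$, let $\theta_i$ be the distance from $v_i$ to its nearest predecessor. Then $\mathrm{cost}(U)\le\sum_{i\ge2}\theta_i$, and $v_1,\dots,v_i$ have pairwise distances at least $\theta_i$.

Suppose $\theta_i>0$, and draw
$$k=\lceil2(m/\theta_i)\ln n\rceil\le3(m/\theta_i)\ln n$$
vertices independently and uniformly from $U$. Two of $v_1,\dots,v_i$ have equal traces on the sample with probability at most $(1-\theta_i/m)^k\le n^{-2}$. Some sample therefore gives $i$ distinct traces, so $i\le Kk^d$. It follows that
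$$\theta_i\le3K^{1/d}m\ln n\cdot i^{-1/d}.$$
Finally, $\sum_{i=2}^m i^{-1/d}\le m^{1-1/d}\sum_{i=2}^m1/i\le n^{1-1/d}\ln n$. □

**Corollary 1** *With high probability, $G$ can be reconstructed in one pass with update time $O(\log^2 n)$ and with the following space and decoding time.*

1. *$\tilde O(K^{1/d}n^{2-1/d})$, if $\nu_G(k)\le Kk^d$ for all $k\ge1$ and given $K,d\ge1$.*
2. *$\tilde O(n^{2-1/d})$, if $G$ has VC dimension at most a given $d\ge1$.*
3. *$\tilde O(n)$, if $G$ belongs to a fixed small hereditary class, for example the graphs of twin-width at most a fixed constant.*

**Proof:** The first part is Theorem 1 with Lemma 4 and the trivial bound $\rho(G)\le n$. For VC dimension at most $d$, Sauer's lemma [22] gives $\nu_G(k)\le\sum_{i\le d}\binom ki\le(2k)^d$. Bonnet, Duron, Sylvester and Zamaraev [9] proved that the members of a small hereditary class satisfy $\nu_G(k)=O(k\log(k+1))$. So the first part applies with $d=1$ and $K=O(\log n)$. The graphs of twin-width at most a constant form a small hereditary class [10]. □

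**On graphs with few similar pairs.** The *symmetric difference* $\mathrm{sd}(G)$ [3] is the least number such that every $U\subseteq V$ with $|U|\ge2$ contains two vertices $u,v$ with $d_{U\setminus\{u,v\}}(u,v)\le\mathrm{sd}(G)$. Considering the lightest edge of a spanning tree shows that $\mathrm{sd}(G)\le2\rho(G)$. Removing one vertex of such a pair at a time gives the encoding studied in [8], and our records have the same form.

**Theorem 2** *If $\mathrm{sd}(G)\le s$, then with high probability $G$ can be reconstructed in polynomial time from the sketch of Theorem 1.*

**Proof:** Consider the sequence of states obtained by always contracting the lexicographically first pair $u<v$ with $d_U(u,v)\le s+2$. It ends with one active vertex, and it depends only on $G$. By (3), with high probability all copies are good for all of these at most $n$ states. Since $s+2\le24s$, Lemma 2 shows that a pair at distance at most $s+2$ is separated by all $R$ copies with probability at most $2^{-R}$. With high probability this happens for no such pair in any of the states.

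In each step, the decoder runs GROUPSIMILAR on every two-element subset of $U$ with every copy. By Lemma 3, whenever a pair stays together, the decoder learns its exact difference and hence its distance. So it finds all pairs at distance at most $s+2$, and it contracts the first one. By Lemma 1 and induction, it follows the sequence above. The records determine $G$ through (4). □

**Comparison to the counting bound.** The following standard counting arguments show that Theorem 1 is optimal up to logarithmic factors. They also show this for the exponent in the first part of Corollary 1 when $d$ is an integer.

**Theorem 3** *A one-pass algorithm that reconstructs every graph of a class with probability at least $2/3$ needs*

1. *$\Omega(ns)$ bits for the graphs with $\rho(G)\le s$, where $2\le s\le n$;*
2. *$\Omega(n^{2-1/d})$ bits for the graphs with $\nu_G(k)\le(d+1)k^d$ for all $k\ge1$, where $d\ge1$ is a fixed integer;*
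3. *$\Omega(n^2)$ bits for any hereditary class of unbounded VC dimension.*

*The same bounds hold for the worst-case length of its output.*

**Proof:** For fixed random choices, $b$ bits of memory or output allow at most $2^{b+1}$ graphs to be reconstructed. It therefore suffices to exhibit enough members of each class.

For the first part, divide $V$ into blocks of $\lfloor s/2\rfloor+1$ vertices, leaving any remainder isolated, and choose arbitrary edges inside the blocks. All degrees are at most $s/2$, so $\rho(G)\le s$. There are $2^{\Omega(ns)}$ such graphs.

For the second part, there are $n$-vertex graphs with $\Omega(n^{2-1/d})$ edges in which any $d$ vertices have at most $d!$ common neighbors. These are matchings for $d=1$ and the norm graphs of [19] for $d\ge2$. Consider any spanning subgraph and a set of $k$ vertices. There are at most $dk^d$ traces of size below $d$, and at most $d!\binom kd\le k^d$ vertices with a larger trace. So all $2^{\Omega(n^{2-1/d})}$ spanning subgraphs belong to the class.

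For the third part, take a member with a set of $n$ vertices on which all $2^n$ traces occur, and let $X$ consist of $\lfloor n/2\rfloor$ of them. Every trace on $X$ belongs to at least $2^{\lceil n/2\rceil}\ge n$ vertices. We can thus add $\lceil n/2\rceil$ distinct vertices with arbitrarily prescribed traces to $X$. This gives at least $2^{\lfloor n^2/4\rfloor}$ labeled members. □

The third part and Corollary 1 give the dichotomy stated in the introduction.

For sketches of individual neighborhoods, the maximum over induced subgraphs in the definition of $\rho$ cannot be dropped. A graph with arbitrary edges on $\lfloor\sqrt n\rfloor$ fixed vertices and no other edges has $\mathrm{cost}(V)\le n$. Yet the sketches of these few vertices must together hold $\Omega(n)$ bits.

**Comparison to exhaustive search.** By [21], $O(\log n)$ bits per vertex suffice for every hereditary class with $2^{O(n\log n)}$ members on $n$ vertices, if time is unlimited. Corollary 1 achieves near-linear space efficiently when this number is $n!\,2^{O(n)}$. The last theorem shows that it is unlikely to extend to all the larger classes. The construction is a pseudorandom variant of that of Hatami and Hatami [16].

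**Theorem 4** *Suppose that one-way functions secure against polynomial-size circuits exist. For every $0<\varepsilon<1$, there is a hereditary class with $2^{O(n\log n)}$ graphs on $\{1,\dots,n\}$ such that no polynomial-time one-pass algorithm with $o(n^{2-\varepsilon})$ bits outputs the adjacency matrix of each member with probability at least $2/3$.*

**Proof:** For each large $N$, fix a graph $H_N$ on $N$ vertices with at least $N^{2-\varepsilon}/4$ edges, in which every set of $1\le m\le N^{\varepsilon/2}$ vertices spans fewer than $k_m=\lceil4m/\varepsilon\rceil$ edges. A random graph with edge probability $N^{-\varepsilon}$ has both properties with probability $1-o(1)$. Indeed, the second fails for a given $m$ with probability at most
$$N^m\binom{\binom m2}{k_m}N^{-\varepsilon k_m}\le N^m(mN^{-\varepsilon})^{k_m}\le N^{-m}.$$

By [15], the assumption yields a generator that stretches $\lfloor N^{\varepsilon/2}\rfloor$ bits to $N^2$ bits which polynomial-size circuits cannot distinguish from uniform bits. Use its output to decide which edges of $H_N$ to keep. Our class consists of all graphs isomorphic to an induced subgraph of a graph obtained in this way.

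Consider a member on $m$ vertices that comes from $H_N$. If $m\le N^{\varepsilon/2}$, it has $O(m)$ edges. Otherwise $N<m^{2/\varepsilon}$, and the member is specified by $N$, a seed of at most $m$ bits, and $m$ vertex names. In both cases there are $2^{O(m\log m)}$ possibilities.

Suppose that an algorithm as in the statement exists, and enforce its time and space bounds on all inputs. It reconstructs the pseudorandom subgraph of $H_N$ with probability at least $2/3$. By counting, it reconstructs a uniformly random spanning subgraph of $H_N$ with probability $o(1)$. Running it and comparing its output with its input, with $H_N$ as advice, distinguishes the generator's output from uniform bits. This is a contradiction. □
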